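# Nash Stability in Constrained Hedonic Games: Near-Stable Partitions into Exactly $k$ Coalitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symmetric additively separable hedonic game always has a Nash stable partition, but this fails once exactly $k$ non-empty coalitions are required. We show that it fails only slightly. Suppose that the valuations are symmetric and the grand coalition is individually rational. Then for every $k\le n$ there is a partition of the $n$ agents into exactly $k$ coalitions in which no agent gains, by moving or leaving, more than $2(k-1)$ times its largest absolute value for a single agent. The bound is independent of $n$ and sharp for $k=2$. For graphs, it extends the equal-demand case of Stiebitz's theorem from two parts to any number of parts.

For symmetric valuations in $[0,1]$, we also prove the bound $O(\sqrt{k\log n})$. Both bounds hold even if such valuations depend on the activity that a coalition performs, and in that model we give an $\Omega(\sqrt k)$ lower bound with $n=O(k^3)$. The existence proofs are topological. For $k=2$ and unary encoded symmetric valuations, we give a polynomial-time algorithm.

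## 1 Introduction

A school has hired five instructors and has to run five afternoon clubs. The pupils care mostly about who else is in their club. Left to themselves, they drift towards the clubs that already contain their friends, and soon some instructor faces an empty room. The school can keep the clubs alive by placing one unlucky pupil in each, but these pupils would give a great deal to be elsewhere. Can all five clubs be filled so that nobody has much reason to move?

This is a question about *hedonic games*, in which agents are partitioned into coalitions and each agent cares only about its own coalition. If utilities are additive and symmetric, a partition of maximum welfare is *Nash stable*: nobody gains by joining another coalition or by being alone [6]. The argument breaks down in *$k$-hedonic games* [20], where exactly $k$ non-empty coalitions must be formed. Among $n$ mutual friends, for example, maximizing welfare isolates $k-1$ agents, each of whom could gain $n-k+1$ friends by moving.

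Since Nash stability is often unattainable under this constraint, Fioravantes, Gahlawat, Melissinos, and Schierreich [8] turned to the weaker requirement of *individual rationality* (IR), that nobody prefers to be alone. They showed that even the existence of an IR partition is NP-complete to decide, for symmetric valuations and $k=2$. This leaves a quantitative question: how much instability does the constraint force? We show that, for symmetric games with an IR grand coalition, the answer does not grow with the number of agents.

### 1.1 Our Contribution

The *regret* of an agent is the most it can gain by moving to another coalition or leaving. Let $\omega_i$ be the largest absolute value that agent $i$ assigns to one agent, and let $\omega_{\max}=\max_i\omega_i$. Table 1 lists the results.

**Table 1.** Regret with exactly $k$ coalitions. Valuations are symmetric except in the last row.

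| Restrictions | Regret | Reference |
|---|---|---|
| grand coalition is IR | at most $2(k-1)\omega_i$ | Theorem 3.1 |
| non-negative valuations, activities allowed | at most $2(k-1)\omega_i$ | Theorem 3.1 |
| the same, every coalition of size at least $\ell\le n/k$ | $O(\ell+\sqrt{k\log n})\,\omega_{\max}$ | Theorem 4.1 |
| non-negative valuations, any $k\le n$ | $O(n^{1/4}\sqrt{\log n})\,\omega_{\max}$ | Corollary 4.2 |
| valuations in $[0,1]$ with activities, $n=O(k^3)$ | $\Omega(\sqrt k)$ for infinitely many $k$ | Theorem 4.3 |
| asymmetric valuations in $\{0,1\}$, $k=2$ | $\Omega(\sqrt n)$ in the worst case | Proposition 3.4 |

Our main result is Theorem 3.1. The partition it provides is a *saddle point* of the welfare. Among mutual friends, it is a nearly even split, which an imbalance in any of $k-1$ directions would tip over. We show that some partition into $k$ coalitions always plays this role, and that $k-1$ moves of other agents then account for all of an agent's regret.

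Theorem 4.1 reduces the dependence on $k$ to a square root, at the cost of a factor $\sqrt{\log n}$, and it allows a lower bound on the coalition sizes. For non-negative valuations, both theorems cover *games with activities*, where the value of a companion depends on the club in which one meets them. For such games the square root is necessary. Without activities, we do not know whether any dependence on $k$ is needed.

The results for $k\ge3$ are existential. For two coalitions and unary encoded symmetric valuations, Section 5 gives a polynomial-time algorithm. As a consequence, for symmetric valuations in $\{-1,0,1\}$, any IR partition can be efficiently refined into any larger number of coalitions, up to $n$, with all utilities at least $-1$.

### 1.2 Related Work

Games with a prescribed number of coalitions were studied by Sless et al. [20], and games with prescribed sizes by Bilò et al. [5]. The complexity of IR under both constraints is investigated in [8, 17]. Bullinger et al. [7] consider common bounds on coalition sizes. They observe that welfare maximization gives Nash stability in symmetric games if deviations that violate the bounds are disregarded. We count all deviations.

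The closest result is a theorem of Stiebitz [22]. If every vertex $v$ of a graph has degree at least $a(v)+b(v)+1$, for non-negative integer demands, then the vertices can be split into two non-empty parts whose internal degrees meet the demands $a$ and $b$, respectively. Equal demands give regret at most $2$ for $k=2$. Ban [1] extended the theorem to non-negative weights, and Bazgan et al. [3] made the unweighted theorem algorithmic. Iterating it gives each vertex roughly a $1/k$ share of its neighbors, but allows no comparison with the *best* other part. Exact stability for two parts is the NP-complete Satisfactory Partition problem [2].

For $k\ge3$, the general bounds on regret known to us grow with the size of the instance. Li et al. [14] use discrepancy theory to split any graph into $k$ almost equal parts with regret $O(\sqrt{(n/k)\log k})$; see also [18], and see [15] for bisections. Musatov et al. [16] obtain equilibria with a given number of communities for a continuum of agents on a line.

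Several of our tools come from other areas. The vertex-by-vertex filtration in Section 3 follows the combinatorial Morse theory of Bestvina and Brady [4]. That a min-max over $q$-dimensional families yields a critical point of index at most $q$ is a classical principle [13]. The logit dynamics and its Lyapunov function are standard in evolutionary game theory [11]. Hadamard matrices are the usual source of discrepancy lower bounds [21]. Our algorithm is a discrete form of edge tracking, which is used in fluid dynamics [19].

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$, and $\mathbf 1[P]$ equals $1$ if $P$ holds and $0$ otherwise. The case of one coalition is trivial, so we assume $2\le k\le n$ throughout.

### 2.1 Hedonic Games

An *additively separable hedonic game* (ASHG) has a set $N$ of $n$ agents and real values $v_i(j)$, with $v_i(i)=0$. For $C\subseteq N$, put $v_i(C)=\sum_{j\in C}v_i(j)$. The game is *symmetric* if $v_i(j)=v_j(i)$ for all $i,j$.

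A *$k$-structure* is a partition $\pi=(\pi_1,\dots,\pi_k)$ of $N$ into non-empty coalitions, and $\pi(i)$ is the coalition of agent $i$. It is *individually rational* if $v_i(\pi(i))\ge0$ for all $i$. Thus the grand coalition is IR if $v_i(N)\ge0$ for all $i$.

**Definition 2.1.** The *regret* of agent $i$ in $\pi$ is
$$\operatorname{reg}_i(\pi)=\max\{0,v_i(\pi_1),\dots,v_i(\pi_k)\}-v_i(\pi(i)).$$
The structure is *Nash stable* if all regrets are zero.

As in [8], a deviation counts even if carrying it out would change the number of coalitions.

In a *game with activities*, each $a\in[k]$ has its own valuations $v_i^a$, and agent $i$ evaluates $\pi_a$ as $v_i^a(\pi_a)$. Regret is defined accordingly, symmetry is required for each $a$, and $\omega_i=\max_{a,j}|v_i^a(j)|$. An ASHG is the case in which $v^a_i$ does not depend on $a$.

An *assignment* is a vector $x\in[k]^N$. It is *full* if it uses every $a\in[k]$, so full assignments are exactly the $k$-structures. We write $x^{i\to b}$ for $x$ with $x_i$ changed to $b$. In a symmetric game, the *potential*
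$$\Phi(x)=\sum_{a\in[k]}\ \sum_{\{i,j\}:\,x_i=x_j=a}v_i^a(j)\tag{1}$$
has the property that $\Phi(x^{i\to b})-\Phi(x)$ is the gain of $i$ from moving to $b$.

A *fractional assignment* is a point $z=(z_i^a)$ of $X=\Delta^N$, where $\Delta$ is the simplex of probability vectors on $[k]$. The *size* of coalition $a$ is $s_a(z)=\sum_i z_i^a$. The faces of $X$ correspond to choices of non-empty sets $S_j\subseteq[k]$ for $j\in N$. Such a face has vertex set $\prod_jS_j$ and dimension $\sum_j(|S_j|-1)$.

### 2.2 Topology and Dynamics

We use cellular homology with coefficients in $\mathbb Z/2$ [10]. By the long exact sequence, if a chain complex has a finite filtration whose successive quotients have zero homology in degree $q$, then so does the complex.

We also use three textbook facts about smooth maps.

1. If $F$ is smooth on an open subset of a Euclidean space, then for almost every $\xi$, all critical points of $F+\langle\xi,\cdot\rangle$ are non-degenerate.
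2. The smooth image of a manifold in a space of larger dimension has measure zero.
3. Suppose that the Jacobian of a smooth vector field at a rest point has only non-zero real eigenvalues, $q$ of them positive. Then the points whose trajectories converge to it form a countable union of submanifolds of codimension $q$. This is the stable manifold theorem.

### 2.3 Dependent Rounding

**Theorem 2.2** (Gandhi et al. [9])**.** *Given a bipartite graph with numbers $p_e\in[0,1]$ on its edges, there are random variables $Z_e\in\{0,1\}$ with $\mathbb E Z_e=p_e$ and the following properties. At every vertex, the sum of the incident $Z_e$ is the floor or the ceiling of the sum of the incident $p_e$. For every set $S$ of edges at one vertex and every $b\in\{0,1\}$,*
$$\Pr[Z_e=b\text{ for all }e\in S]\le\prod_{e\in S}\Pr[Z_e=b].$$

Let $\alpha_e\in[0,1]$ and $\lambda\ge0$. Expanding $\prod_e(1+(e^{\lambda\alpha_e}-1)Z_e)$, and likewise with $1-Z_e$, bounds the exponential moments by those of independent variables. Hence Hoeffding's inequality [12] applies. If at most $r$ edges of $S$ have $0<p_e<1$, then
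$$\Pr\Big[\Big|\sum_{e\in S}\alpha_e(Z_e-p_e)\Big|\ge t\Big]\le2e^{-2t^2/r}.\tag{2}$$

## 3 Nash Stability Is Almost Attainable

The main theorem applies to every symmetric ASHG. Its guarantee is weaker only for agents who value the grand coalition negatively.

**Theorem 3.1.** *Consider a symmetric ASHG, and put $h_i=\max\{0,-v_i(N)\}$. There is a $k$-structure $\pi$ such that every agent $i$ satisfies*
$$v_i(\pi(i))\ge-(k-1)\omega_i-h_i\qquad\text{and}\qquad\operatorname{reg}_i(\pi)\le2(k-1)\omega_i+h_i.$$
*In particular, if the grand coalition is IR, then $\operatorname{reg}_i(\pi)\le2(k-1)\omega_i$ for all $i$. The latter bound can also be achieved in every symmetric game with activities and non-negative valuations.*

We derive this from a lemma that does not use additivity. A *move* at an assignment $x$ is a pair $(j,a)$ with $a\ne x_j$. For a set $\tau$ of moves, let
$$B_x(\tau)=\{y\in[k]^N:\ \text{for each }j,\ y_j=x_j\text{ or }(j,y_j)\in\tau\}.$$
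These are the assignments obtained by carrying out some of the moves. They form the vertex set of a face of $X$ of dimension $|\tau|$.

**Lemma 3.2.** *For every function $\Phi\colon[k]^N\to\mathbb R$ there is a full assignment $x$ with the following property. For each agent $i$ there is a set $\tau$ of at most $k-1$ moves of other agents such that, for each $b\ne x_i$, some $y\in B_x(\tau)$ either does not use $b$ or satisfies $\Phi(y^{i\to b})\le\Phi(y)$.*

*Proof.* List the full assignments as $x^1,\dots,x^M$ in non-increasing order of $\Phi$. For $0\le t\le M$, let $K_t$ consist of the faces of $X$ whose full vertices all belong to $\{x^1,\dots,x^t\}$. These are subcomplexes, and $K_0\subseteq\dots\subseteq K_M=X$.

**Claim 1.** $H_{k-1}(X,K_0)\ne0$.

*Proof.* Define $\mu\colon X\to\Delta$ by $\mu(z)=(s_a(z)/n)_{a\in[k]}$, and let $p^*$ be the barycenter of $\Delta$. Suppose that $\mu(z)=p^*$. Every set $A$ of coalitions then has total size $n|A|/k\ge|A|$, so at least $|A|$ agents put positive weight on $A$. By Hall's theorem, the smallest face containing $z$ has a full vertex. Hence $z\notin K_0$, and $\mu$ maps $K_0$ into $\Delta\setminus\{p^*\}$.

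The map $p\mapsto(p,\dots,p)$ sends $\partial\Delta$ into $K_0$. Its composition with $\mu$ is the inclusion $\partial\Delta\to\Delta\setminus\{p^*\}$, which is a homotopy equivalence. Therefore $\widetilde H_{k-2}(K_0)\ne0$. Since $X$ is contractible, this group is isomorphic to $H_{k-1}(X,K_0)$. ◀

It follows that $H_{k-1}(K_t,K_{t-1})\ne0$ for some $t$. We show that $x=x^t$ has the required property.

The faces in $K_t$ but not in $K_{t-1}$ are the faces of $K_t$ that contain $x$. They correspond to the family
$$\mathcal L=\{\sigma:\ B_x(\sigma)\text{ consists of vertices of }K_t\}$$
of sets of moves, which is closed under taking subsets. A facet of such a face either arises by deleting one move or does not contain $x$. Thus the chain complex of $(K_t,K_{t-1})$ has basis $\mathcal L$, with $\sigma$ in degree $|\sigma|$. The boundary of $\sigma$ is the sum of the sets obtained by deleting one move.

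Fix an agent $i$. For $\tau\in\mathcal L$ containing no move of $i$, put
$$A(\tau)=\{b\ne x_i:\ \tau\cup\{(i,b)\}\in\mathcal L\}.$$

**Claim 2.** Some such $\tau$ has $|\tau|\le k-1$ and $A(\tau)=\emptyset$.

*Proof.* An assignment carries out at most one move of $i$. Hence $\tau\cup\{(i,b):b\in A'\}$ belongs to $\mathcal L$ exactly when $A'\subseteq A(\tau)$.

Filter the chain complex by the number of moves of agents other than $i$. The quotient at level $q$ is a direct sum of complexes $D_\tau$ with $|\tau|=q$. The basis of $D_\tau$ consists of the sets $A'\subseteq A(\tau)$, placed in degree $q+|A'|$, and its boundary deletes one element of $A'$ in all possible ways.

If $A(\tau)\ne\emptyset$, then $D_\tau$ is the augmented chain complex of a simplex, up to a shift, and has no homology. If $q\ge k$, then $D_\tau$ is zero in degree $k-1$. So if the claim failed, no quotient would have homology in degree $k-1$, contrary to the choice of $t$. ◀

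Take this $\tau$ and any $b\ne x_i$. Since $\tau\in\mathcal L$ and $b\notin A(\tau)$, there is $y\in B_x(\tau)$ such that $y$ is a vertex of $K_t$ and $y^{i\to b}$ is not. Thus $y^{i\to b}$ is full and comes after $x$ in the list. If $y$ is full, then $\Phi(y)\ge\Phi(x)\ge\Phi(y^{i\to b})$. Otherwise $y$ misses a coalition that $y^{i\to b}$ uses, and this can only be $b$. ∎

*Proof of Theorem 3.1.* Apply Lemma 3.2 to the potential (1), and let $\pi$ be the $k$-structure given by $x$. Fix an agent $i$ and its set $\tau$. Write $o=x_i$, and let $V_a$ be the value of $\pi_a$ to $i$.

Let $J$ be the set of agents with a move in $\tau$. For $j\in J$, put $S_j=\{x_j\}\cup\{a:(j,a)\in\tau\}$. Then
$$|J|\le\sum_{j\in J}(|S_j|-1)\le k-1.$$
Let $t_a$ be the number of $j\in J$ with $a\in S_j$. In any $y\in B_x(\tau)$, the value of coalition $a$ to $i$ differs from $V_a$ by at most $t_a\omega_i$.

Let $E$ be the set of $b\ne o$ with $\pi_b\subseteq J$, and let $Q$ contain the remaining $b\ne o$. No assignment in $B_x(\tau)$ empties a coalition in $Q$. The lemma therefore gives
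$$V_b\le V_o+(t_b+t_o)\omega_i\le V_o+2(k-1)\omega_i\qquad(b\in Q).\tag{3}$$
For the other coalitions, we have
$$V_b\le|\pi_b|\,\omega_i\le(k-1)\omega_i\qquad(b\in E).\tag{4}$$
For non-negative valuations $V_o\ge0$, so (3) and (4) prove the statement about activities.

For an ASHG, it remains to bound $V_o$ from below. Put $q=|Q|$. Summing the first inequalities of (3) and (4) gives
$$v_i(N)=\sum_aV_a\le(q+1)V_o+\omega_i\sum_{j\in J}c_j,$$
where
$$c_j=|S_j\cap Q|+q\,\mathbf 1[o\in S_j]+\mathbf 1[x_j\in E].$$
We check that $c_j\le(q+1)(|S_j|-1)$.

- If $|S_j|\ge3$, this follows from $c_j\le2q+1$.
- If $|S_j|=2$ and $o\in S_j$, the other element of $S_j$ contributes at most $1$, so $c_j\le q+1$.
- If $|S_j|=2$ and $o\notin S_j$, then $c_j\le|Q|+1=q+1$.

Consequently,
$$V_o\ge\frac{v_i(N)}{q+1}-(k-1)\omega_i\ge-h_i-(k-1)\omega_i.$$
Together with (3) and (4), this proves the bound on regret. ∎

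Taking the adjacency matrix of a graph as the valuations, we obtain the following.

**Corollary 3.3.** *Every graph with at least $k$ vertices has a partition into $k$ non-empty parts in which no vertex has more than $2(k-1)$ neighbors more in any other part than in its own.*

For $k=2$ this is sharp. In any split of an odd complete graph, a vertex of the smaller part has regret at least $2$.

Symmetry is essential. Without it, regret can grow with $n$ even for two coalitions and no negative values.

**Proposition 3.4.** *For all large $n$, there is an ASHG with valuations in $\{0,1\}$ in which every $2$-structure has an agent with regret $\Omega(\sqrt n)$.*

*Proof.* For each pair $\{i,j\}$ independently, set one of $v_i(j),v_j(i)$ to $1$ and the other to $0$, uniformly at random. Consider partitions $(A,B)$ with $1\le|A|\le|B|$. Let $g_i$ be the gain of $i$ from changing sides, and put $\eta=10^{-4}$. With probability $1-o(1)$, the following hold:

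1. $v_i(N)\ge0.45n$ for all $i$.
2. Every partition has $\sum_{i\in A}v_i(B)\ge|A||B|/2-n^{3/2}$.
3. In every partition with $|A|\ge n/5$, fewer than $n/4$ agents of $B$ have $|g_i|\le\eta\sqrt n$.

The first two follow from Hoeffding's inequality and a union bound. For the third, condition on the values inside $B$. The gains of the agents of $B$ are then independent shifted binomial variables, and for large $n$ each lies in $[-\eta\sqrt n,\eta\sqrt n]$ with probability at most $5\eta$. The failure probability is at most $4^n(5\eta)^{n/4}=o(1)$.

Suppose that some partition has $g_i\le c=\eta\sqrt n/20$ for all $i$. Property 1 gives $|A|\ge n/5$. Summing the gains over $A$ and using property 2 gives $|B|-|A|\le11\sqrt n$. Hence
$$\sum_ig_i=\frac{n-(|B|-|A|)^2}{2}\ge-61n,$$
and so $\sum_i|g_i|\le2cn+61n$. Property 3 gives $\sum_i|g_i|\ge\eta n^{3/2}/4$, a contradiction for large $n$. ∎

## 4 Games with Many Coalitions

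The proof of Theorem 3.1 allows all $k-1$ moves to work against the same agent. We now find a fractional saddle point at which fewer than $2k$ agents are undecided, and round it so that their effects mostly cancel.

**Theorem 4.1.** *Let $\ell\ge1$ be an integer with $k\ell\le n$. Consider a symmetric game that is either*

1. *a game with activities and non-negative valuations, or*
2. *an ASHG with $v_i(N\setminus D)\ge0$ for every agent $i$ and every set $D$ of at most $2k\ell$ agents.*

*There is a $k$-structure in which every coalition has at least $\ell$ members and every regret is at most*
$$\big(4\ell+8\sqrt{k\ln(5nk)}\big)\,\omega_{\max}.$$

*Proof.* We may assume $\omega_{\max}=1$. If $n<2k\ell$, a partition into almost equal parts has sizes between $\ell$ and $2\ell$, and hence regret at most $4\ell$. So let $n\ge2k\ell$.

For $z\in X$, write $V_i^a(z)=\sum_jv_i^a(j)z_j^a$. The assumptions are used only through the following property:
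$$\text{for all }z\in X\text{ and }i\in N,\text{ some }b\text{ has }s_b(z)\ge2\ell\text{ and }V_i^b(z)\ge0.\tag{5}$$
Some coalition has size at least $2\ell$, which settles the first case. In the second case, let $\theta_j$ be the weight that $j$ puts on coalitions of size less than $2\ell$. Then $\theta$ is a convex combination of indicator vectors of sets of at most $2k\ell$ agents. The other coalitions thus have total value $\sum_jv_i(j)(1-\theta_j)\ge0$, and (5) follows.

**The perturbed potential.** Put $d=2\sqrt k$ and $\Lambda=\ell+d+2$. Choose a smooth convex function $g$ with $g'=-\Lambda$ on $(-\infty,\ell]$ and $g'=0$ on $[2\ell,\infty)$. Define
$$\Psi(z)=\frac12\sum_{i,a}z_i^aV_i^a(z)+\frac d2\sum_{i,a}(z_i^a)^2+\sum_ag(s_a(z)).$$
The second term rewards agents for being decided, and the third discourages them from joining small coalitions. By symmetry of the valuations,
$$u_i^a(z):=\frac{\partial\Psi}{\partial z_i^a}=V_i^a(z)+dz_i^a+g'(s_a(z)).$$

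Let $X^\circ$ be the relative interior of $X$, and let $T=\{\delta:\sum_a\delta_i^a=0\text{ for all }i\}$ be its tangent space. Fix $0<\varepsilon\le1/2$ with $ne^{-1/\varepsilon}<1$. Choose $\xi\in T$ with $\|\xi\|_\infty\le\varepsilon$ such that
$$F(z)=\Psi(z)+\langle\xi,z\rangle-\varepsilon\sum_{i,a}z_i^a\ln z_i^a$$
has only non-degenerate critical points on $X^\circ$. The *index* of a critical point is the number of positive eigenvalues of the Hessian of $F$ on $T$.

**Claim 3.** $F$ has a critical point of index at most $k-1$ at which all sizes are at least $\ell$.

*Proof.* Consider the logit dynamics $\dot z=\beta(z)-z$, where $\beta_i(z)\in\Delta$ has coordinates proportional to $\exp((u_i^a(z)+\xi_i^a)/\varepsilon)$. The coordinates of $\beta$ are bounded away from zero on $X$. Each trajectory starting in $X^\circ$ therefore stays in a compact subset of $X^\circ$.

The rest points are exactly the critical points of $F$. They are isolated and form a compact set, so there are finitely many. Along a trajectory,
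$$\frac{d}{dt}F(z)=\varepsilon\sum_{i,a}(\ln\beta_i^a-\ln z_i^a)(\beta_i^a-z_i^a)\ge0,$$
with equality only at rest points. The limit set of a trajectory is connected and consists of rest points, so every trajectory converges.

At a rest point $z$, let $P$ be the block diagonal matrix with blocks $\operatorname{diag}(z_i)-z_iz_i^{\mathsf T}$. It is positive definite on $T$, vanishes on $T^\perp$, and satisfies $P\operatorname{diag}(1/z)\delta=\delta$ for $\delta\in T$. The Jacobian on $T$ is therefore
$$\varepsilon^{-1}P\,\nabla^2\Psi-I=\varepsilon^{-1}P\,\nabla^2F.$$
By Sylvester's law of inertia, its eigenvalues are real and non-zero, and the number of positive ones is the index. Let $Z$ be the set of points whose trajectories converge to a rest point of index at least $k$. It is a countable union of submanifolds of codimension at least $k$.

Next we show that small coalitions stay small. If $s_a(z)\le\ell$, then $u_i^a+\xi_i^a\le\ell+d-\Lambda+1/2=-3/2$ for every $i$. By (5), each $i$ has a coalition $b$ with $u_i^b+\xi_i^b\ge-1/2$. Hence $\beta_i^a\le e^{-1/\varepsilon}$, and $\dot s_a<0$ whenever $s_a=\ell$. So the condition $s_a<\ell$ persists along trajectories.

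For $p\in\Delta$, let $\gamma(p)\in X^\circ$ give every agent the vector $(1-\frac1{2n})p+\frac1{2n}p^*$, where $p^*$ is the barycenter. If $p_a=0$, then $s_a(\gamma(p))=1/(2k)<\ell$. Since $\Delta$ has dimension $k-1$, the set $Z-\gamma(\Delta)$ has measure zero in $T$. After a small translation of $\gamma$, we may thus assume in addition that $\gamma(\Delta)$ avoids $Z$.

Let $\gamma_t(p)$ be the position at time $t$ of the trajectory from $\gamma(p)$. Define $f_t\colon\Delta\to\Delta$ by $f_t(p)_a=s_a(\gamma_t(p))/n$. On the facet $p_a=0$ we have $f_t(p)_a<\ell/n<1/k$. The straight-line homotopy from $f_t$ to the identity therefore avoids $p^*$ on $\partial\Delta$, and so $f_t$ takes the value $p^*$.

Consequently, the compact sets
$$C_t=\{p\in\Delta:\ s_a(\gamma_t(p))\ge\ell\text{ for all }a\}$$
are non-empty. They decrease with $t$, so they have a common point $p$. The limit of $\gamma_t(p)$ is the required critical point. ◀

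Let $\varepsilon\to0$, and take a limit point $z\in X$ of the critical points from Claim 3. All its sizes are at least $\ell$. At a critical point, $u_i^b+\xi_i^b-u_i^a-\xi_i^a\le\varepsilon\ln(1/z_i^a)$. In the limit,
$$z_i^a>0\quad\Longrightarrow\quad u_i^a(z)\ge u_i^b(z)\text{ for all }b.\tag{6}$$
Call $i$ *undecided* if $z_i$ has at least two positive coordinates.

**Claim 4.** Fewer than $2k$ agents are undecided.

*Proof.* Suppose that $2k$ agents are undecided. For each of them, choose two positive coordinates of $z_i$. Let $e_i\in T$ have entries $1/\sqrt2$ and $-1/\sqrt2$ there, and zero elsewhere. These vectors are orthonormal.

On their span, the first two terms of $\Psi$ have Hessian $M+dI$, where $M$ is a symmetric $2k\times2k$ matrix with entries in $[-1,1]$. The squares of its eigenvalues sum to at most $4k^2$. As $d^2=4k$, at most $k$ of them are at most $-d$. Thus $M+dI$ is positive definite on a subspace of dimension $k$. Since $g$ is convex, so is $\nabla^2\Psi$.

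The Hessian of the entropy term tends to zero on this subspace, because the coordinates involved have positive limits. For small $\varepsilon$ along the chosen sequence, the index is therefore at least $k$, a contradiction. ◀

**Rounding.** By (5) and (6), whenever $z_i^a>0$ we have
$$V_i^a(z)\ge-d\qquad\text{and}\qquad V_i^b(z)\le V_i^a(z)+d+\Lambda\quad\text{for all }b.$$
Apply Theorem 2.2 to the bipartite graph of agents and coalitions, with the numbers $z_i^a$. Every agent receives one coalition in its support, and every coalition receives at least $\ell$ agents.

Put $t=\sqrt{k\ln(5nk)}$. For each pair $(i,a)$, apply (2) with $r=2k$ to the positive and to the negative values $v_i^a(j)$ separately. The total failure probability is at most $4nke^{-t^2/k}<1$. So some rounding changes every $V_i^a$ by at most $2t$. All regrets are then at most
$$d+\Lambda+4t=\ell+2+4\sqrt k+4t\le4\ell+8t.\qquad∎$$

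For very large $k$, a random partition does better. Combining the two gives a bound that is uniform in $k$.

**Corollary 4.2.** *Every symmetric ASHG with non-negative valuations has, for every $k\le n$, a $k$-structure with regret $O(n^{1/4}\sqrt{\log n})\,\omega_{\max}$.*

*Proof.* For $k\le\sqrt n$, use Theorem 4.1 with $\ell=1$. Otherwise, take a uniformly random partition into almost equal parts. For each agent, the expected values of the parts differ by at most $\omega_{\max}$. By Hoeffding's inequality for sampling without replacement [12], with positive probability all $nk$ values are within $O(\sqrt{(n/k)\log n})\,\omega_{\max}$ of their expectations. ∎

We now show that, in games with activities, the square root in Theorem 4.1 cannot be avoided.

**Theorem 4.3.** *Let $m\ge8$ be a power of two, and let $k=m+1$. There is a symmetric game with $k$ activities, $O(k^3)$ agents, and valuations in $[0,1]$ in which every $k$-structure has an agent with regret at least $\sqrt m/30$.*

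*Proof.* We force one coalition to share a different group of agents with each of the others, and then embed a discrepancy problem in it.

**Construction.** Let $H$ be the $m\times m$ Sylvester–Hadamard matrix. It is symmetric, its entries are $\pm1$, and $H^2=mI$. Its first row consists of ones, and its other rows sum to zero. Put $R=100m$ and $\delta=1/(8m)$, and number the activities $0,\dots,m$.

The *regular agents* form groups $Y_1,\dots,Y_m$, where $|Y_j|=(m+1)R+\mathbf 1[j=1]\,m/8$. There are also *visitors* $w_2,\dots,w_m$. The values are as follows.

- Two regular agents have value $1$ in activity $0$. In activity $j\ge1$ they have value $1-r\delta$, where $r\in\{0,1,2\}$ is the number of them outside $Y_j$.
- The visitor $w_i$ and a member of $Y_j$ have value $(2+H_{ij})/4$ in activity $0$, value $1/2$ in activity $1$, and value $1/4$ otherwise.
- Two visitors always have value $0$.

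**Correctness.** Suppose that $(\pi_0,\dots,\pi_m)$ has all regrets at most $c<\sqrt m/30$. Let $p_a$ be the number of regular agents in $\pi_a$, and let $P=\max_ap_a\ge mR$.

**Claim 5.** Each $Y_j$ is contained in $\pi_0\cup\pi_j$ and meets both coalitions. All visitors are in $\pi_0\cup\pi_1$.

*Proof.* Each visitor values some coalition at $P/4>c$ or more. Hence every coalition contains a regular agent.

The *rough value* of a coalition to a regular agent ignores the visitors and counts all regular members, including the agent itself, by the formulas above. The rough value of $\pi_0$ is $p_0$. For $j\ge1$, let $\rho_j$ be the rough value of $\pi_j$ to members of $Y_j$. Its rough value to all other regular agents is $\rho_j-\delta p_j$. The true value minus the rough value lies in $[-1,m-1]$. So no regular agent can raise its rough value by more than $c+m\le2m$.

All rough values of $\pi_a$ lie between $(1-2\delta)p_a$ and $p_a$. Therefore
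$$p_a\ge(1-2\delta)P-2m\ge0.9P\qquad\text{for all }a.$$
A visitor thus values $\pi_1$ at $0.45P$ or more, and each of $\pi_2,\dots,\pi_m$ at $P/4$ or less. This proves the statement about visitors.

Summing the first inequality over $a$ gives $(1-2\delta)P\le mR+2m+1$. Since $(1-2\delta)(m+1)R\ge mR+R/2$, we get $P<(m+1)R$. So each $Y_j$ has a member outside $\pi_j$.

A regular member of $\pi_0$ shows that $\rho_l-\delta p_l\le p_0+2m$ for every $l\ge1$. A member of $Y_j$ outside $\pi_j$ therefore has rough value at most $p_0+2m$, which implies $\rho_j\le p_0+4m$. As $\delta p_j>11m$, we obtain $\rho_j-\delta p_j<p_0-2m$. Hence all regular members of $\pi_j$ belong to $Y_j$, and the claim follows. ◀

Put $y_j=|Y_j\cap\pi_0|$. Let $x\in\{0,1\}^m$ indicate the visitors in $\pi_0$, with $x_1=0$, and let $s=\sum_ix_i$. Counting the agent itself with value $1$, a member of $Y_j$ values $\pi_0$ and $\pi_j$ at
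$$A_j=p_0+\frac s2+\frac{(Hx)_j}4\qquad\text{and}\qquad B_j=|Y_j|-y_j+\mathbf 1[j=1]\,\frac{m-1-s}2.$$
Since $Y_j$ meets both coalitions, $e_j=A_j-B_j$ satisfies $|e_j|\le c$.

The equation for $j=1$ gives $p_0-p_1=e_1+\frac{m-1}2-\frac{5s}4$. Solving the equations for $y$ and multiplying by $H$ gives, for $i\ge2$,
$$(Hy)_i=\frac m8+\frac{m-1-s}2-\frac{mx_i}4+(He)_i.$$
The visitor $w_i$ prefers $\pi_0$ to $\pi_1$ by $D_i=\frac{p_0-p_1}2+\frac{(Hy)_i}4$. Substituting,
$$4D_i=\frac32(m-1-2s)+\frac m8(1-2x_i)+2e_1+(He)_i.$$

If $s<m/2$, at least $m/2$ visitors are in $\pi_1$. Each has $D_i\le c$, and hence $(He)_i\le-m/8+6c$. If $s\ge m/2$, at least $m/2$ visitors are in $\pi_0$. Each has $D_i\ge-c$, and hence $(He)_i\ge m/8-6c$.

For $m\ge8$ we have $m/8-6c>m/19$, so in both cases $\|He\|_2^2>m^3/722$. But $\|He\|_2^2=m\|e\|_2^2\le m^2c^2<m^3/900$, a contradiction. ∎

## 5 Splitting Coalitions Efficiently

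For two coalitions, a saddle point can be found by following the boundary between the two ways in which local search collapses to the grand coalition. Negative values are allowed here, and the grand coalition need not be IR.

**Theorem 5.1.** *Given a symmetric ASHG with integer valuations and $n\ge2$, one can find in time polynomial in $n$ and $\omega_{\max}$ a $2$-structure in which no agent $i$ gains more than $2\omega_i$ by changing sides.*

*Proof.* For $x\in[2]^N$, let $x^i$ be $x$ with agent $i$ switched. Call $i$ *eager* at $x$ if $\Phi(x^i)-\Phi(x)>2\omega_i$. Fix an order of the agents, and let $\operatorname{end}(x)$ be the result of switching the first eager agent until none is left. This takes $O(n^2\omega_{\max})$ switches.

The algorithm stops as soon as it computes a full value of $\operatorname{end}$. Until then, all computed values are among the two constant assignments, which have the same potential $\Phi_0$.

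First compute $\operatorname{end}$ at both constants. Switches increase the potential, so both are fixed unless we stop. Walk from one constant to the other by single switches, computing $\operatorname{end}$ along the way. We find assignments $x$ and $y=x^j$ with $\operatorname{end}(x)\ne\operatorname{end}(y)$.

Given such a pair, name it so that $\Phi(x)\le\Phi(y)$. If $x$ were constant, then $y$ would be full with $\Phi(y)\ge\Phi_0$, and $\operatorname{end}(y)$ would be full. So $x$ is full, and it has a first eager agent $i$. We have $\operatorname{end}(x^i)=\operatorname{end}(x)$, and thus $i\ne j$. Switching $j$ changes the gain of $i$ by at most $2\omega_i$, so $\Phi(y^i)>\Phi(y)$.

One of the adjacent pairs $(x^i,y^i)$ and $(y^i,y)$ again has different values of $\operatorname{end}$. Both have a larger sum of potentials than $(x,y)$. We continue with that pair, and the algorithm must stop after $O(n^2\omega_{\max})$ rounds. ∎

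For individual rationality alone, repeated splitting gives an error that does not depend on $k$.

**Corollary 5.2.** *Suppose that we are given a symmetric ASHG with unary encoded integer valuations and an IR partition into $k_0$ coalitions. For every $k$ with $k_0\le k\le n$, one can compute in polynomial time a refinement with exactly $k$ coalitions in which every agent with $\omega_i>0$ has utility greater than $-2\omega_i$. For valuations in $\{-1,0,1\}$, all utilities are at least $-1$.*

*Proof.* Repeatedly split a non-singleton coalition using Theorem 5.1. A member with utility $u$ before the split has utility at least $u/2-\omega_i$ after it. This preserves the inequality $u>-2\omega_i$. ∎

## 6 Conclusions

Requiring exactly $k$ coalitions makes even individual rationality hard to decide. Nevertheless, in symmetric games with an IR grand coalition, it costs each agent at most the value of $2(k-1)$ companions in Nash stability. For non-negative valuations with activities and polynomially many agents, our bounds determine the worst case up to a factor of $O(\sqrt{\log k})$.

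Three questions remain open. First, does an absolute constant suffice in ordinary ASHGs, and in particular in Corollary 3.3? The only lower bound we have there is $2$, and Theorem 4.3 shows that a proof would have to use the fact that the coalitions are interchangeable. Second, can the factor $\sqrt{\log n}$ be removed from Theorem 4.1? Third, can the structure of Theorem 3.1 be found in polynomial time for $k=3$ and valuations in $\{-1,0,1\}$?
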